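# Regularized Boosting With Strongly Mixing Observations: The Exact Dimension Threshold and Minimax Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many base classifiers can be handled when $n$ training examples come from a stationary strongly mixing sequence. If the mixing coefficients decay like $k^{-r}$, union bounds allow roughly $n^r$ classifiers. We show that the true limit on their number $M$ is $\log_2M=\frac r2(\log_2n)^2$, with a sharp constant. Below this limit, empirical means converge uniformly and regularized boosting is Bayes-risk consistent without knowledge of $r$. Above it, no method beats random guessing in the worst case, even when one base classifier is perfect. When $\log_2M$ is a fraction $\kappa<1$ of the limit, the minimax excess error is $n^{-\nu\sqrt{1-\kappa}+o(1)}$, where $\nu=\min\{1/2,r/(r+1)\}$. A rule that uses the time order of the sample attains this rate, while minimizing the training error can be polynomially worse. A sharp threshold is also given for arbitrarily slow mixing.**

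***Index Terms*— Bayes-risk consistency, boosting, dependent data, high dimension, maximal inequalities, minimax rates, strong mixing.**

## I. Introduction

Boosting builds an accurate classifier by voting among simple base classifiers [7]. Much of its appeal lies in the size of the pool from which these can be drawn. For i.i.d. data, boosting is consistent when it is stopped early [2] or when the 1-norm of its weights is constrained [13]. The number $M$ of base classifiers enters the error bounds only through $\log M$, and so it may grow almost exponentially with the sample size $n$ [4].

Lozano, Kulkarni and Schapire [12] proved consistency of regularized boosting for algebraically $\beta$-mixing observations. Their conditions let the complexity of the model grow faster when the dependence is weaker. They rely on the blocking technique [20], which replaces the sample by independent blocks at a cost that is paid once for the whole class. With mixing exponent $r$, this technique tolerates $\log M=n^c$ for every $c<r/(r+1)$.

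The weakest of the classical mixing conditions is strong mixing, or $\alpha$-mixing [17], and it permits no such replacement. Consistency is known for support vector machines [18]. Exponentially large dimensions are accessible when the coefficients decay exponentially or nearly so [14], or under Gaussian assumptions [19]. For general algebraically $\alpha$-mixing data, the standard approach applies a Fuk–Nagaev or moment inequality [16] to each function and takes a union bound (see, e.g., [6]). A single empirical mean can deviate with probability of order $n^{-r}$, so this approach stops near $M=n^r$. To our knowledge, the true limit has not been located anywhere between this polynomial size and the exponential size allowed by $\beta$-mixing.

Our principal result locates it exactly. Each doubling of $n$ multiplies the admissible number of classifiers by about $1/\alpha(n)$. For algebraic mixing the threshold is therefore
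$$M=n^{(r/2+o(1))\log_2n}.$$
We also find the minimax exponent everywhere below the threshold. For $r>1$, we show in addition that the i.i.d. rate $\sqrt{\log n/n}$ holds in every polynomial dimension.

The upper bounds count the functions that deviate on a time interval. A Hilbert-space covariance inequality [5] shows that few of them also deviate on the next interval, and this gain is compounded over all dyadic scales. Dyadic recursions are classical for $\rho$-mixing sequences [9], and our Cantor-like gaps follow [14]. The lower bounds hide long runs of a useless classifier among the shorter runs of many others.

Section II describes the setting. Section III states and discusses the results. The proofs are in the appendix.

## II. Background and Setup

### A. Mixing Sequences

Throughout, $\log$ has base 2 and $\ln$ has base $e$. For two $\sigma$-fields, let
$$\alpha(\mathcal A,\mathcal B)=\sup\{|\mathbb P(S\cap S')-\mathbb P(S)\mathbb P(S')|:S\in\mathcal A,\ S'\in\mathcal B\}.$$

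*Definition 1:* The strong mixing coefficients of a sequence $(W_t)$ are
$$\alpha(k)=\sup_s\alpha\big(\sigma(W_t:t\le s),\ \sigma(W_t:t\ge s+k)\big).$$

*Definition 2:* A *profile* is a concave, nondecreasing, unbounded function $g$ on $[0,\infty)$ with $g(0)=0$. Fix $A\ge1$. A strictly stationary sequence $(W_t)_{t\in\mathbb Z}$ has profile $g$ if
$$\alpha(k)\le A\,2^{-g(\log k)}\quad\text{for all }k\ge1.$$
The *capacity* of the profile is
$$K(n)=\int_0^{\log n}g(x)\,dx.$$

*Algebraic* mixing with exponent $r>0$ is the case $g(x)=rx$. Then $\alpha(k)\le Ak^{-r}$ and $K(n)=\frac r2\log^2n$, and we write
$$\nu=\min\{1/2,\ r/(r+1)\}.$$
Every profile is subadditive and satisfies $g(\delta x)\ge\delta g(x)$ for $0\le\delta\le1$. Consequently $g(x)=O(x)$ as $x\to\infty$, and
$$K(n)\ge\tfrac12g(\log n)\log n,\qquad K(n)/\log n\to\infty.\tag{1}$$

### B. Classification With Stationary Strongly Mixing Training Data

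The training data are $W_t=(X_t,Y_t)$, $1\le t\le n$, with $Y_t\in\{-1,1\}$. Their marginal law is $P$ and their empirical law is $P_n$. As in [12], the error $L(h)$ of a classifier is measured on an independent example from $P$, and $L^*$ is the Bayes error.

The base class is $\mathcal H=\{h_1,\dots,h_M\}$, where $M=M_n\ge2$. The class and the process may change with $n$, while $A$ and $g$ stay fixed. The minimax excess error is
$$R_n=\sup_{\mathcal H}\ \inf_{\hat h}\ \sup_{(W_t)}\Big(\mathbb EL(\hat h)-\min_{h\in\mathcal H}L(h)\Big).$$
The suprema run over classes of size $M$ and sequences with profile $g$. The infimum runs over all learning rules, which may be randomized and may output any classifier. We set
$$\kappa_n=\frac{\log M_n}{K(n)},\qquad\bar\kappa=\limsup_{n\to\infty}\kappa_n.$$

## III. Statistical Convergence and Consistency Results

### A. Regularized Boosting

For a probability vector $w$, let $f_w=\sum_mw_mh_m$. Given a cost function $\phi$ and a parameter $\lambda>0$, define
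$$C^\lambda(w)=P\,\phi(-\lambda yf_w(x)),\qquad C_n^\lambda(w)=P_n\,\phi(-\lambda yf_w(x)).$$
Let $C^*$ be the infimum of $P\phi(-yf(x))$ over measurable $f$. In [12] and [13], regularized boosting returns a minimizer or approximate minimizer of $C_n^\lambda$. We use the particular choice
$$\hat w=\arg\min_w\Big(C_n^{\lambda_n}(w)+\tau_n\sum_mw_m\ln w_m\Big),\qquad\tau_n=(\log n)^{-3}.\tag{2}$$
Its empirical cost is within $\tau_n\ln M$ of the minimum.

We also use medians of means [15], which have recently been studied under strong mixing in [11]. Let $\mathrm{Med}_\ell(f)$ be a median of the averages of $f$ over the first $\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$. The *block-median rule* selects the $h\in\mathcal H$ that minimizes $\mathrm{Med}_\ell(\mathbf I_{[h(x)\ne y]})$.

### B. Statistical Convergence

The first lemma replaces the union bound. It needs no stationarity.

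*Lemma 1:* Let $Z_1,\dots,Z_{2^J}$ be random vectors in $\{0,1\}^M$ whose strong mixing coefficients are bounded by a nonincreasing function $a$. Let $\epsilon\in(0,1/2)$ and $\theta=\epsilon^4$, and let $q$ be a power of 2. Suppose that $\mathbb P(Z_{i,m}=1)\le\theta^2/22$ for all $i$ and $m$. Let $g_0,\dots,g_{J-1}\ge0$ be such that, whenever $g_j>0$,
$$2^j\ge q\quad\text{and}\quad10q\,a\Big(\Big\lceil\frac{\theta2^j}{qJ}\Big\rceil\Big)+2^{-\theta q/2}\le\theta\,2^{-g_j}.\tag{3}$$
If
$$\log M+2J+\sqrt{2J\ln(1/\epsilon)}\,\max_jg_j<(1-2\epsilon)\sum_jg_j,\tag{4}$$
then
$$\mathbb P\Big(\max_m\sum_iZ_{i,m}\ge2\epsilon\,2^J\Big)\le\epsilon^2.$$

*Lemma 2:* Let $f_1,\dots,f_M$ be functions with $|f_m|\le1$, and let $\Delta_n=\max_m|P_nf_m-Pf_m|$. The following statements hold uniformly over such functions and over sequences with profile $g$.

(a) If $\bar\kappa<1$, then $\mathbb E\Delta_n\to0$.

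(b) If the mixing is algebraic and $\bar\kappa<1$, then $\mathbb P(\Delta_n>n^{-c})\to0$ for some $c>0$. Moreover, for $0<x<\sqrt{1-\bar\kappa}$, $\zeta>0$ and $\ell=\lceil n^x\rceil$,
$$\mathbb P\Big(\max_m|\mathrm{Med}_\ell(f_m)-Pf_m|>n^{-\nu x+\zeta}\Big)=O(n^{-r}).\tag{5}$$

(c) If the mixing is algebraic with $r>1$ and $M\le n^C$, then there is a constant $C'=C'(A,r,C)$ such that
$$\mathbb P\big(\Delta_n>C'\sqrt{\log n/n}\big)\to0.$$

### C. Main Consistency Result

*Assumptions:*

*A1- Sample sequence:* The training data come from a stationary sequence with profile $g$.

*A2- Cost function:* $\phi$ is differentiable, strictly convex and strictly increasing, with $\phi(0)=1$ and $\phi(-\infty)=0$.

*A3- Base class:* $\min_wC^{\lambda_n}(w)-C^*\to0$.

*A4- Regularization parameter:* $\lambda_n\phi'(\lambda_n)\le n^{o(1)}$.

*Theorem 1 (The dimension threshold):* Suppose that A1 holds.

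(a) If $\limsup\kappa_n<1$, then $R_n\to0$. This is achieved by minimizing the training error over $\mathcal H$.

(b) If $\liminf\kappa_n>1$, then $R_n\to1/2$. This remains true if only sequences with $\min_{h\in\mathcal H}L(h)=0$ are allowed.

(c) Suppose that the mixing is algebraic, that $\limsup\kappa_n<1$, and that A2–A4 hold. Then the boosting rule (2) is Bayes-risk consistent: $L(\operatorname{sign}f_{\hat w})-L^*\to0$ in probability.

### D. The Minimax Rate Below the Threshold

*Theorem 2 (The minimax exponent):* Suppose that the mixing is algebraic with exponent $r>0$ and that $\kappa_n\to\kappa\in[0,1)$.

(a) We have
$$R_n=n^{-\nu\sqrt{1-\kappa}+o(1)},$$
and the block-median rule with a suitable block length attains this rate.

(b) If $\kappa>1/4$, every minimizer of the training error over $\mathcal H$ has worst-case expected excess error at least $n^{-(1-\sqrt\kappa)-o(1)}$.

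### E. Discussion

Theorem 2 has a simple reading in terms of sample size. Choosing between two classifiers to accuracy $\varepsilon$ takes about $n_0=\varepsilon^{-1/\nu}$ observations. Choosing among $M$ classifiers takes $n$ observations, where to leading order
$$\log^2n=\log^2n_0+\frac2r\log M.$$
Thus dimension does not affect the exponent when $\log M=o(\log^2n)$. Lemma 2(c) sharpens this for polynomial $M$. A union bound over Fuk–Nagaev inequalities gives the same rate only for $M$ up to about $n^{(r-1)/2}$.

The choice of $\beta$-mixing in [12] has real consequences in high dimension. At a fixed accuracy and algebraic rate, a sample size polylogarithmic in $M$ suffices under $\beta$-mixing. Under strong mixing, the required size is $2^{(1+o(1))\sqrt{(2/r)\log M}}$.

Two further points raised in [12] are relevant. The first is adaptivity to the mixing rate: neither (2) nor A4 involves $r$. The second is the concern that discarding the order of the sample may harm learning. Theorem 2 shows that minimizing the training error is polynomially suboptimal when $\sqrt\kappa>(1-\nu^2)/(1+\nu^2)$. For $r\ge1$, this means $\kappa>9/25$.

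Theorem 1 also covers slow mixing. If $\alpha(k)\le A(1+\log k)^{-s}$, the threshold is $\log M\sim s\log n\log\log n$. More generally, every bound on $\alpha(k)$ that tends to zero is dominated by some profile, and profiles can grow arbitrarily slowly. By (1), polynomially many classifiers can therefore be handled at every mixing rate. If $\log M_n/\log n\to\infty$, learning fails at some mixing rate.

## IV. Conclusion

Under strong mixing, the capacity $K(n)$ is the exact limit on the logarithm of the number of base classifiers. For algebraic mixing, regularized boosting is consistent throughout the range below this limit, and the minimax exponent in that range is $\nu\sqrt{1-\kappa}$.

We have not determined what happens when $\kappa_n\to1$, or the optimal rate for competing with the whole convex hull of $\mathcal H$. The block length in Theorem 2 depends on $r$, and choosing it from the data is a further question.

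## Appendix

### A. Preparation to the Proofs

We use five facts. Recall that $|\mathrm{Cov}(\xi,\xi')|\le4\alpha(\sigma(\xi),\sigma(\xi'))$ when $|\xi|,|\xi'|\le1$.

*Fact 1.* Let $U$ and $V$ take finitely many values in the Euclidean unit ball, with $\alpha(\sigma(U),\sigma(V))\le a$. If each coordinate of $U$ and of $V$ is nonzero with probability at most $p$, then
$$\mathbb E\langle U,V\rangle\le8a+p.$$

*Proof:* Consider the matrix $\mathbb P(U=u,V=v)-\mathbb P(U=u)\mathbb P(V=v)$. Its bilinear form is at most $4a$ on sign vectors. Grothendieck's inequality, whose real constant is less than 2, gives $\mathbb E\langle U,V\rangle\le\langle\mathbb EU,\mathbb EV\rangle+8a$, as in [5]. By Cauchy–Schwarz, $\|\mathbb EU\|^2\le\sum_mp\,\mathbb EU_m^2\le p$, and the same holds for $V$. ∎

*Fact 2.* Let $I_1,\dots,I_q$ be indicators with $\alpha(\sigma(I_1,\dots,I_{i-1}),\sigma(I_i))\le a$ for each $i$. Their joint law is within total variation distance $2qa$ of the product of their marginals. Indeed, making one indicator independent of its predecessors costs at most $2a$.

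*Fact 3.* For a stationary sequence, $|f|\le1$ and any integer $k\ge1$,
$$\mathbb E|P_\ell f-Pf|\le\Big(\frac{1+32\sum_{1\le j<k}\alpha(j)}\ell\Big)^{1/2}+4\alpha(k).$$
For algebraic mixing, $k=\lceil\ell^{1/(1+r)}\rceil$ makes the bound $O(\ell^{-\nu}\sqrt{\log\ell})$.

*Proof:* Let $\mathbb E_t$ denote conditional expectation given $(W_s)_{s\le t}$. The covariance bound gives $\mathbb E|\mathbb E_{t-j}f(W_t)-Pf|\le4\alpha(j)$. Put $D_t=f(W_t)-\mathbb E_{t-k}f(W_t)$. Then $|D_t|\le2$, $\mathbb ED_t^2\le1$, and $\mathbb ED_tD_{t+j}=0$ for $j\ge k$. For $1\le j<k$,
$$|\mathbb ED_tD_{t+j}|\le2\,\mathbb E|\mathbb E_tD_{t+j}|\le16\alpha(j).$$
Now bound the average of the $D_t$ in $L^2$ and the remainder in $L^1$. ∎

Let $\rho(\mathcal A,\mathcal B)$ denote the maximal correlation between two $\sigma$-fields, so that $\alpha\le\rho/4$.

*Fact 4* (Csáki and Fischer; see [3, Sec. 5]). If the $\sigma$-fields $\mathcal A_m\vee\mathcal B_m$ are independent, then
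$$\rho\Big(\bigvee_m\mathcal A_m,\bigvee_m\mathcal B_m\Big)=\sup_m\rho(\mathcal A_m,\mathcal B_m).$$

*Fact 5.* Let $\Pi$ be a Poisson process with intensity $\mu$. Let $(S_i)$ and $(S_j')$ each be a countable family of disjoint sets of finite positive measure. The maximal correlation between $(\Pi(S_i))_i$ and $(\Pi(S_j'))_j$ is at most the $\ell^2$ operator norm $\varrho$ of the matrix
$$\mu(S_i\cap S_j')\big/\sqrt{\mu(S_i)\mu(S_j')}.$$

*Proof:* Let $E$ and $E'$ be the closed spans in $L^2(\mu)$ of the two families of indicators. The orthogonal projection from $E'$ to $E$ has norm $\varrho\le1$. In the Wiener–Itô expansion [10, Ch. 18], a function of the first family of counts has its $p$th kernel in $E^{\otimes p}$, and likewise for the second family. Components of different orders are orthogonal. Components of order $p\ge1$ have correlation at most $\varrho^p\le\varrho$. Sum over $p$ and apply Cauchy–Schwarz. ∎

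### B. Proof of Lemma 1

*Step 1: Gaps.* View the dyadic subintervals of $\{1,\dots,2^J\}$ as the nodes of a binary tree. A node at level $j$ has $2^j$ elements. For each node at each level $j<J$, replace $Z_i$ by zero on its last $\lfloor\theta2^j/J\rfloor$ indices. At most $\theta2^J$ indices are affected in total, and from now on we use the modified vectors. Across the right boundary of a level-$j$ node, their past and future have mixing coefficient at most $a(\lceil\theta2^j/J\rceil)$.

Let $\mu_v(m)=\sum_{i\in v}Z_{i,m}$. Call $m$ *alive* at $v$ if $\mu_v(m)\ge\theta|v|$.

*Step 2: A Fixed Coordinate Is Rarely Alive.* Let $v$ have level $j$ with $g_j>0$, and put $a_j=a(\lceil\theta2^j/(qJ)\rceil)$. Split $v$ into $q$ equal nodes. Call such a node $w$ heavy if $\mu_w(m)\ge\theta|w|/2$. By Markov's inequality, this has probability at most $\theta/11$. If $m$ is alive at $v$, at least $t=\lceil\theta q/2\rceil$ of the $q$ nodes are heavy. By Fact 2 and $\binom qt\le(2e/\theta)^t$,
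$$\mathbb P(m\text{ is alive at }v)\le2qa_j+(2e/11)^t\le2qa_j+2^{-\theta q/2}.\tag{6}$$

*Step 3: Scores.* We define scores $s_v(m)$ from the leaves upward, starting with $s_v(m)=0$ at the leaves. Once the scores at $v$ are known, set
$$\Phi_v=\sum_m2^{s_v(m)},\qquad U_v(m)=\mathbf I_{[m\text{ alive at }v]}\sqrt{2^{s_v(m)}/\Phi_v}.$$
Let $v$ have children $v',v''$ at level $j$. Call $v$ *good* if $\langle U_{v'},U_{v''}\rangle\le2^{-g_j}$. Let $\chi_v(m)$ indicate that $v$ is good and that $m$ is alive at both children. Define
$$s_v(m)=\max\Big\{s_{v'}(m),\ s_{v''}(m),\ \frac{s_{v'}(m)+s_{v''}(m)}2+g_j\chi_v(m)\Big\}.$$
The definition of a good node gives $\Phi_v\le\Phi_{v'}+\Phi_{v''}+\sqrt{\Phi_{v'}\Phi_{v''}}$. Hence $\Phi_{\rm root}\le3^JM$, and for every $m$,
$$s_{\rm root}(m)\le\log M+2J.\tag{7}$$

Each $U_v$ has norm at most 1 and depends only on the modified vectors in $v$. If $g_j>0$, then Fact 1, (6) and (3) give $\mathbb E\langle U_{v'},U_{v''}\rangle\le\theta2^{-g_j}$. So $v$ fails to be good with probability at most $\theta$. If $g_j=0$, then $v$ is always good.

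Let $z_j$ be the fraction of level-$(j+1)$ nodes that are not good, and let $G=\sum_jg_j$. By Markov's inequality, with probability at least $1-\epsilon^2$,
$$\sum_jg_jz_j\le\epsilon^2G.\tag{8}$$

*Step 4: A Frequent Coordinate Has a High Score.* Assume (8), and suppose that some $m$ originally had at least $2\epsilon2^J$ ones. We drop $m$ from the notation. After Step 1, $\mu:=\mu_{\rm root}\ge\epsilon2^J$.

Order the children of $v$ so that $\mu_{v'}\ge\mu_{v''}$, and write $\mu_v=(\mu_{v'}-\mu_{v''})+2\mu_{v''}$. Use the first entry of the maximum for the first part and the third entry for the second part. This yields
$$\mu_vs_v\ge\mu_{v'}s_{v'}+\mu_{v''}s_{v''}+2\mu_{v''}g_j\chi_v.\tag{9}$$

Let $u_j=\mu^{-1}\sum_v(\mu_{v'}-\mu_{v''})$, where $v$ ranges over level $j+1$. The quantities $2\mu_{v''}$ at this level sum to $\mu(1-u_j)$. Nodes with a child at which $m$ is not alive contribute at most $\theta2^J$ to this sum. Nodes that are not good contribute at most $z_j2^J$. Summing (9) over the tree and using (8), we obtain
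$$s_{\rm root}\ge\sum_jg_j\Big(1-u_j-\frac{\theta+z_j}\epsilon\Big)\ge(1-2\epsilon)G-\sum_jg_ju_j.\tag{10}$$

Finally, pick uniformly one of the $\mu$ indices carrying a one, and reveal its path from the root. A binary choice with probabilities $(1\pm y)/2$ has entropy at most $\ln2-y^2/2$. The chain rule and Jensen's inequality give
$$\ln\mu\le J\ln2-\tfrac12\sum_ju_j^2.$$
Thus $\sum_ju_j\le\sqrt{2J\ln(1/\epsilon)}$. Now (7) and (10) contradict (4). ∎

### C. Proof of Lemma 2

In parts (a) and (b), divide time into blocks of length $\ell$. Let $Z_{i,m}$ indicate that the average of $f_m$ on block $i$ differs from $Pf_m$ by more than a tolerance $\Delta$. In that case we call the block *bad* for $m$. The mixing coefficient of $(Z_i)$ at lag $k$ is at most $\alpha((k-1)\ell+1)$. All estimates are for large $n$.

*Step 1: Part (a).* Fix small $\epsilon,\delta>0$ with $(1-2\epsilon)(1-2\delta)^2>\bar\kappa$, and take $\Delta=\epsilon$. By Fact 3, a sufficiently large constant $\ell$ gives $\mathbb P(Z_{i,m}=1)\le\theta^2/22$.

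Let $J=\lceil\log(n/\ell)\rceil$, and let $q$ be the least power of 2 with $\theta q/2\ge g(J)$. Then $q=O(g(J))=O(J)$. For $\delta J\le j<J$, we have $\theta2^j/(qJ)\ge2^{(1-\delta)j}$. The left side of the second inequality in (3) is therefore at most
$$(10qA+1)\,2^{-(1-\delta)g(j)}.$$
Since $g(j)\ge\delta g(J)\to\infty$, we may take $g_j=(1-2\delta)g(j)$ for these $j$, and $g_j=0$ otherwise.

By (1), $Jg(J)\le(2+o(1))K(n)$. It follows that $\sum_jg_j\ge((1-2\delta)^2-o(1))K(n)$, and that the last two terms on the left of (4) are $o(K(n))$. Lemma 1 therefore applies. With probability at least $1-\epsilon^2$, every $m$ has at most $4\epsilon n/\ell$ bad blocks, and then $\Delta_n\le9\epsilon+2\ell/n$. Since $\epsilon$ can be arbitrarily small, (a) follows.

*Step 2: Part (b).* Fix a small $\delta>0$ and an integer $B\ge4r/\delta$. Take $\ell=\lceil n^x\rceil$, $\epsilon=n^{-\delta}$ and $\Delta=n^{-\nu x+9\delta}$. Fact 3 and Markov's inequality give $\mathbb P(Z_{i,m}=1)\le\theta^2/22$.

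Put $N=\lfloor n/\ell\rfloor$ and choose $J$ with $N/(2B)<2^J\le N/B$. Thus $J=(1-x)\log n+O(1)$. Cover the $N$ blocks by at most $2B$ consecutive segments of $2^J$ blocks each. The last segment may extend beyond time $n$.

Let $q$ be the least power of 2 with $q\ge n^{5\delta}$. For $j\ge10\delta\log n$, the block lag in (3) corresponds to a time lag of at least $2^j\ell n^{-10\delta}$. Also, $2^{-\theta q/2}$ decays faster than any power of $n$. Hence (3) holds with
$$g_j=\big(r(j+x\log n)-10(1+r)\delta\log n\big)_+$$
for these $j$, and $g_j=0$ otherwise. We then have
$$\sum_jg_j\ge\big(1-x^2-O(\delta)\big)K(n),\qquad\sqrt{2J\ln(1/\epsilon)}\,\max_jg_j=O(\sqrt\delta)\,K(n).$$
Since $1-x^2>\bar\kappa$, condition (4) holds when $\delta$ is small enough.

Say that a segment *fails* if it contains at least $2\epsilon2^J$ bad blocks for some $m$. By Lemma 1, each segment fails with probability at most $\epsilon^2$. If none fails, then $\Delta_n\le\Delta+8\epsilon+2\ell/n$. Taking $9\delta<\nu x$ proves the first claim.

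If at most $B/4$ segments fail, each $m$ has at most $N/4+4\epsilon N<N/2$ bad blocks. Every median is then within $\Delta$ of its target. Otherwise, more than $B/8$ segments of the same parity fail. Such segments are separated by at least $2^J\ell\ge n/(4B)$ time steps. By Fact 2, this event has probability at most
$$2\big(2^B\epsilon^{B/4}+2B\alpha(2^J\ell)\big)=O(n^{-r}).$$
Taking $9\delta\le\zeta$ proves (5).

*Step 3: Part (c).* Let $S_k=\sum_{t=1}^k(f(W_t)-Pf)$ with $|f|\le1$. For $r>1$, the Fuk–Nagaev inequality [16, Thm. 6.2] provides $c=c(A,r)$ such that, for $y>0$ and $q\ge1$,
$$\mathbb P\Big(\max_{k\le\ell}|S_k|\ge4y\Big)\le4\Big(1+\frac{y^2}{cq\ell}\Big)^{-q/2}+\frac{c\,\ell}y\Big(\frac qy\Big)^r.$$
Let $O_m(I)$ be the largest absolute centered sum of $f_m$ over subintervals of $I$. It is monotone in $I$ and subadditive under concatenation. Put $\sigma=\min\{1,(r-1)/4\}$ and $T=C_1\sqrt{n\log n}$. With $q=\log n$, $y=T/8$ and $C_1$ large, the inequality gives
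$$\mathbb P(O_m(I)\ge T)\le|I|\,n^{-1-\sigma}\qquad\text{for }|I|\le2n.$$

Fix integers $D>1/\sigma$ and $H>2C/\sigma$. Build a tree of intervals with depth $D$, branching number $Q=\lceil n^{1/(2D)}\rceil$ and leaves of length $\lceil\sqrt n\rceil$. Its root starts at time 1 and has length between $n$ and $2n$.

Consider a node $I$, one of its children, and a threshold $t\in\{4^iT:0\le i\le DH\}$. Let $I^-$ and $I^+$ be the parts of $I$ to the left and right of that child. Define
$$S^\pm=\{m:O_m(I^\pm)\ge t\},\qquad R=|S^-\cap S^+|\big/\sqrt{|S^-||S^+|},$$
with $0/0=0$. Fact 1, applied to the normalized indicator vectors of $S^\pm$, gives
$$\mathbb ER\le8An^{-r/2}+|I|n^{-1-\sigma}\le2|I|n^{-1-\sigma}.$$
The sum of all these ratios has mean $O(Qn^{-\sigma})$. With probability tending to one, it is therefore at most $n^{-\sigma/2}$. We work on this event.

We claim that $O_m(I)<4^{iH}T$ for all $m$ and all nodes $I$ at height $i$. This holds at the leaves. Suppose that it holds for the children of $I$, and let $t\ge4^{(i-1)H}T$ be one of the thresholds.

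We use a first-passage argument in the manner of [8]. If $O_m(I)\ge4t$, take the first child for which $O_m(I^-)\ge t$. Subadditivity shows that this child exists, that $O_m(I^-)<2t$, and hence that $O_m(I^+)\ge t$. Therefore
$$\#\{m:O_m(I)\ge4t\}\le n^{-\sigma/2}\,\#\{m:O_m(I)\ge t\}.$$
After $H$ applications, the count is at most $Mn^{-H\sigma/2}<1$. This proves the claim, and at the root it gives $\Delta_n\le4^{DH}T/n$. ∎

### D. A Family of Hard Sequences

*Step 1: Construction.* Fix $\delta>0$, and set $\gamma(z)=(1+\delta)g(\log\max\{z,1\})+c$ for $z>0$. By subadditivity of $g$, the differences $\gamma(s+1)-\gamma(s)$ and $\gamma(s)-\gamma(s/4)$ are bounded for $s\ge1$, independently of $c$. We may therefore choose the constant $c\ge2$ so large that
$$\rho_0(k):=\pi\sup_{s>k}\gamma(s+1)2^{-\gamma(s/4)}\le\tfrac18\,2^{-g(\log k)}\quad\text{for all }k\ge1.\tag{11}$$

We use an integer $\ell\le n$ and one of three parameter settings. In settings II and III, $\ell\to\infty$ with $n$, and $\omega b^2\ell=1/4$.

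| Setting | Mixing | $b$ | $\omega$ | $d$ | $\eta$ |
|---|---|---|---|---|---|
| I ($\ell=1$) | any profile | $1$ | $1$ | $1$ | $1/n$ |
| II | algebraic, $r\ge1$ | $1/(2\sqrt\ell)$ | $1$ | $1$ | $n^{-2r-2}$ |
| III | algebraic, $r<1$ | $1/2$ | $1/\ell$ | $\lfloor(\ell/4)^{1/(1+r)}\rfloor$ | $n^{-2r-2}$ |

Let $\Lambda(s)=\eta$ for $s\le\ell$, and let
$$\Lambda(s)=\eta\exp\Big(-\int_\ell^s\gamma(z)\frac{dz}z\Big)\quad\text{for }s\ge\ell.$$
Since $\gamma\ge2$, we have $\sum_{s\ge1}\Lambda(s)\le2\eta\ell$.

Let $\Pi$ be a Poisson process of signed finite intervals of $\mathbb Z$. Each interval of length $s$, with each of the two signs, has intensity $\Lambda(s)-\Lambda(s+1)$. Define the *field* $H_t\in\{-1,0,1\}$ as the sign of the sum of the signs of the intervals covering $t$.

Choose $m^*\in\{1,\dots,M\}$. Each coordinate $m\ne m^*$ receives an independent copy $(H_{t,m})_t$ of this field. Coordinate $m^*$ receives the constant field $H_{t,m^*}=u$, where $u\in(0,1]$. Given the fields, let the $\xi_{t,m}$ be independent signs with means $bH_{t,m}$.

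Independently, let $(E_t)$ be i.i.d. Bernoulli$(\omega)$, and call $t$ a *start* if $E_t=1$. If $(t-d,t]$ contains a start, let $V_t=\xi_s$, where $s$ is the latest one. Otherwise, let $V_t$ be a fresh uniform element of $\{-1,1\}^M$. Finally, let the $Y_t$ be independent uniform signs, and put $X_t=Y_tV_t$. The sequence $W_t=(X_t,Y_t)$ is stationary. The base classifiers are the $M$ coordinates of $X$.

*Step 2: The Marginal Law.* Given the starts, the coordinates of $V_t$ are independent, and all but the $m^*$th are symmetric. Hence $X$ is uniform on the cube, and
$$\mathbb E[Y\mid X]=\varepsilon_*X_{m^*},\qquad\varepsilon_*=ub\big(1-(1-\omega)^d\big).$$
So coordinate $m^*$ is the Bayes classifier. When $u=1$, we have $\varepsilon_*=1$ in setting I and $\varepsilon_*\asymp\ell^{-\nu}$ in settings II and III. For a classifier $h$, put $c_m(h)=\mathbb E[h(X)X_m]$. Then
$$L(h)-L^*=\frac{\varepsilon_*}2\big(1-c_{m^*}(h)\big),\qquad\sum_mc_m(h)^2\le1.\tag{12}$$

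*Step 3: Dependence in One Poisson Process.* Fix a lag $k\ge1$. Let $\Pi^-$ record the nonempty signed traces of the intervals of $\Pi$ on $(-\infty,0]$. Let $\Pi^+$ do the same on $[k,\infty)$. We apply Fact 5, grouping the intervals by their signed traces.

A past trace of length $a$ that ends at 0 has intensity $\Lambda(a)$. A future trace of length $a'$ that begins at $k$ has intensity $\Lambda(a')$. If their signs agree, the only interval having both traces has length $s=a+a'+k-1$. All other matrix entries vanish.

Suppose that $a,a'\ge\ell$ or that $k\ge4\ell$. Then
$$\Lambda(s)/\Lambda(a)\le\max\{a/s,1/4\}^{\gamma(s/4)},$$
and the same holds for $a'$. Since $a+a'\le s$, the product of the two maxima is at most $1/4$. Also, $\Lambda(s)-\Lambda(s+1)\le\Lambda(s)\gamma(s+1)/s$. Consequently
$$\frac{\Lambda(s)-\Lambda(s+1)}{\sqrt{\Lambda(a)\Lambda(a')}}\le\frac{\gamma(s+1)2^{-\gamma(s/4)}}{a+a'}.$$
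By Hilbert's inequality, the matrix $1/(a+a')$ has norm at most $\pi$. Hence
$$\rho(\Pi^-,\Pi^+)\le\rho_0(k)\qquad\text{if }\ell=1\text{ or }k\ge4\ell.\tag{13}$$
Call a trace *short* if it contains $0$ or $k$ and has length less than $\ell$. Let $\Pi_0^\pm$ be $\Pi^\pm$ with the short traces omitted. The same argument shows that, for every $k$,
$$\rho(\Pi_0^-,\Pi_0^+)\le\rho_0(\max\{k,\ell\}).\tag{14}$$

*Step 4: The Noise Hides the Short Traces.* Condition on $(E_t)$ and fix $m\ne m^*$. Let $F$ be a function of $(E_t\xi_{t,m})_{t\le0}$ and $G$ a function of $(E_t\xi_{t,m})_{t\ge k}$, both with mean 0 and variance 1. Put $\bar F=\mathbb E[F\mid\Pi]$ and $\bar G=\mathbb E[G\mid\Pi]$. These are functions of $\Pi^-$ and $\Pi^+$ respectively, and $\mathrm{Cov}(F,G)=\mathrm{Cov}(\bar F,\bar G)$. In the cases covered by (13), this covariance is at most $\rho_0(k)$.

It remains to treat $k<4\ell$ in settings II and III. Let $\Sigma$ be the collection of short past traces. It is independent of $\Pi_0^-$, and it is nonempty with probability at most $2\eta\ell\le1/2$. Set
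$$F_0=\mathbb E[F\mid\Pi_0^-,\Sigma=\emptyset],\qquad v=\mathbb E[F^2\mid\Pi_0^-,\Sigma=\emptyset].$$
Then $\mathbb EF_0^2\le\mathbb Ev\le2$.

Adding $\Sigma$ changes the field only on $(-\ell,0]$. For two signs with means in $[-b,b]$, where $b\le1/2$, the likelihood ratio has second moment at most $1+6b^2$. Let $N$ be the number of starts in $(-\ell,0]$, and put $\chi=(1+6b^2)^N$. Cauchy–Schwarz gives $|\bar F-F_0|^2\le\chi v\,\mathbf I_{[\Sigma\ne\emptyset]}$, so
$$\|\bar F-F_0\|_2^2\le4\eta\ell\chi.$$
Define $G_0$ and $\chi'$ in the same way for the future. Write
$$\mathrm{Cov}(\bar F,\bar G)=\mathrm{Cov}(F_0,G_0)+\mathrm{Cov}(\bar F-F_0,\bar G)+\mathrm{Cov}(F_0,\bar G-G_0).$$
Using (14), we obtain
$$\mathrm{Cov}(F,G)\le2\rho_0(\max\{k,\ell\})+3\sqrt{\eta\ell}\,\big(\sqrt\chi+\sqrt{\chi'}\big).\tag{15}$$
Averaging over the starts gives $\mathbb E\chi=\mathbb E\chi'=(1+6\omega b^2)^\ell\le e^{3/2}$.

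*Step 5: The Sequence Has Profile $g$.* Let $\tilde\alpha$ denote the mixing coefficients of $(E_t,E_t\xi_t)$. Given the starts, the coordinates are independent, and coordinate $m^*$ is independent across time. Fact 4 therefore extends the bounds of Step 4 to all coordinates jointly.

Given the starts, the probability of a past event depends only on past starts, and that of a future event depends only on future starts. These conditional probabilities are independent. The covariance of the two events is thus the mean of their conditional covariance.

In setting I, we conclude that $\tilde\alpha(k)\le\rho_0(k)$. In settings II and III, we have $\sqrt{\eta\ell}\le n^{-r-1/2}$. Then (11), (13) and (15) give, for large $n$ and all $k$,
$$\tilde\alpha(k)\le\tfrac14\max\{k,\ell\}^{-r}.$$

Adjoining an independent i.i.d. sequence does not change mixing coefficients. Hence the coefficients of $(W_t)$ satisfy $\alpha(k)\le\tilde\alpha(k-d+1)$ for $k\ge d$. This gives $\alpha(k)\le2^{-g(\log k)}$ in settings I and II, and for $k>2d$ in setting III.

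For $k\le2d$ in setting III, suppress the starts at times $t\le0$ when forming the future observations. This changes a future event with probability at most $\omega d\le d^{-r}/4$. Since $2d\le\ell$ and $r<1$,
$$\alpha(k)\le\tilde\alpha(1)+d^{-r}/4\le k^{-r}.$$

*Step 6: Decoys.* Fix a window of at most $2n$ consecutive times and an integer $t\in[\ell,2n]$. The negative intervals meeting the window have total intensity at most $2n\eta+2\ell\eta\le4$. The positive intervals of length at least $t$ that begin at its left end have total intensity $\Lambda(t)$.

Let $p(t)$ be the probability that there is no interval of the first kind and at least one of the second kind. Then $p(t)\ge e^{-4}\Lambda(t)/2$, so
$$\log\frac1{p(t)}\le(1+\delta)\big(K(t)-K(\ell)\big)+O(\log n).\tag{16}$$

Now take $u=1$ and let $m^*$ be uniformly distributed. The training data depend on the fields only through the window $[2-d,n]$. Let $\mathcal D$ be the set of coordinates whose field equals 1 throughout this window. It contains $m^*$, and it contains each other coordinate independently with probability at least $p(2n)$.

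Given all the fields on the window, $m^*$ is uniform on $\mathcal D$ and independent of the training data. By (12) and Cauchy–Schwarz, every learning rule has average excess error at least $\frac{\varepsilon_*}2(1-\mathbb E|\mathcal D|^{-1/2})$. Therefore
$$Mp(2n)\to\infty\quad\Longrightarrow\quad R_n\ge\big(\tfrac12-o(1)\big)\varepsilon_*.\tag{17}$$

### E. Proof of Theorem 1

*Step 1: Parts (a) and (b).* Apply Lemma 2(a) to the error indicators of the base classifiers. A minimizer of the training error has excess error at most $2\Delta_n$, which proves (a).

For (b), use setting I with $u=1$ and $1+\delta<\liminf\kappa_n$. We have $K(2n)=K(n)+O(\log n)$, so (1) and (16) give $Mp(2n)\to\infty$. Here $\varepsilon_*=1$, and coordinate $m^*$ has zero error. Thus (17) gives $\liminf R_n\ge1/2$. Random guessing gives $R_n\le1/2$.

*Step 2: Part (c).* We compare gradients at a deterministic point, as is done for support vector machines in [18]. Suppress the superscript $\lambda_n$, and put $\Gamma=\lambda_n\phi'(\lambda_n)$. Let $w^\circ$ be the minimizer in (2) with $C$ in place of $C_n$.

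Both minimizers lie in the relative interior of the simplex. Their stationarity conditions give
$$\langle\nabla C_n(\hat w)-\nabla C(w^\circ),\,\hat w-w^\circ\rangle+\tau_n\langle\ln\hat w-\ln w^\circ,\,\hat w-w^\circ\rangle=0.$$
By Pinsker's inequality, the second inner product is at least $\|\hat w-w^\circ\|_1^2$. Convexity of $C_n$ then yields
$$\tau_n\|\hat w-w^\circ\|_1\le\|\nabla C_n(w^\circ)-\nabla C(w^\circ)\|_\infty.$$
The right side is the largest deviation among the $M$ deterministic functions
$$(x,y)\mapsto\lambda_nyh_m(x)\,\phi'(-\lambda_nyf_{w^\circ}(x)),$$
each of which is bounded by $\Gamma$. By Lemma 2(b), it is at most $\Gamma n^{-c}$ with probability tending to one.

The function $C$ is $\Gamma$-Lipschitz in the 1-norm. On this event,
$$C(\hat w)\le\min_wC(w)+\tau_n\ln M+\Gamma^2n^{-c}/\tau_n.$$
The last two terms vanish, by $\log M=O(\log^2n)$ and A4. By A3, $C(\hat w)-C^*\to0$ in probability.

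Under A2, there is a nondecreasing function $\psi$, positive on $(0,1]$ and depending only on $\phi$, such that $\psi(L(\operatorname{sign}f)-L^*)\le P\phi(-yf(x))-C^*$ for all $P$ and $f$ [1]. Applying this to $f=\lambda_nf_{\hat w}$ completes the proof. ∎

### F. Proof of Theorem 2

*Step 1: Upper Bound.* By (5), the block-median rule with $\ell=\lceil n^x\rceil$ has expected excess error at most $2n^{-\nu x+\zeta}+O(n^{-r})$. We have $r\ge\nu$. Letting $x\uparrow\sqrt{1-\kappa}$ and $\zeta\downarrow0$ gives the upper bound in (a).

*Step 2: Lower Bound.* Suppose first that $\kappa>0$. Take $x\in(\sqrt{1-\kappa},1)$ and $\ell=\lceil n^x\rceil$, and choose $\delta$ with $(1+\delta)(1-x^2)<\kappa$. Use setting II or III with $u=1$. By (16), $Mp(2n)\to\infty$. Then (17) gives $R_n\ge c'n^{-\nu x}$ for some $c'>0$. Now let $x\downarrow\sqrt{1-\kappa}$.

If $\kappa=0$, use setting II or III with $u=1$ and $\ell=n$, but set the fields of all $m\ne m^*$ to zero. Then $\tilde\alpha=0$, and Step 5 of Appendix D again shows that the sequence has profile $g$. The laws of the data under $m^*=1$ and $m^*=2$ have Kullback–Leibler divergence $O(n\omega b^2)=O(1)$. Their total variation distance is therefore bounded away from 1. By (12), the excess errors of any classifier under these two laws sum to at least $\varepsilon_*(1-1/\sqrt2)$. Le Cam's two-point argument gives $R_n\ge c'n^{-\nu}$.

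*Step 3: Part (b).* Take $y\in(1/2,\sqrt\kappa)$ and $t=\lceil n^y\rceil$, and choose $\delta$ with $(1+\delta)y^2<\kappa$. Use setting I with $u=t/(2n)$. By (16), $Mp(t)\to\infty$. So with probability tending to one, some $m\ne m^*$ has a field that equals 1 on $[1,t]$ and is nonnegative on $[1,n]$.

Condition on the fields and fix such an $m$. The sum $\sum_{i=1}^nY_iX_{i,m}$ has mean at least $t$, while the corresponding sum for $m^*$ has mean $t/2$. Both variances are at most $n=o(t^2)$. With probability tending to one, $m^*$ therefore does not minimize the training error. By (12), every other base classifier has excess error $u/2\ge n^{y-1}/4$. Letting $y\uparrow\sqrt\kappa$ proves (b). ∎
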